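# Exact False Discovery Rate Control With Near-Optimal Regret Against the Best Symmetric Rule for Independent Normal Means

Claude

*Autonomous unpublished manuscript*

We study multiple testing with $m$ independent z values that have standard normal noise and arbitrary means, fixed or random. Let $p$ be the proportion of nonnulls. For an input level $q<1/2$, we construct an adaptive procedure whose false discovery rate is exactly $(1-p)q$. We compare it with the best permutation-symmetric rule that knows the configuration of the means and has marginal false discovery rate at most $(1-p)q$. For fixed $q$ and $p$ bounded away from 1, the expected number of true discoveries lost is at most $C\min\{(1+k)^{1/2},1/\Delta\}(\log m)^{13}$. Here $k$ is the expected number of rejections of the local false discovery rate oracle, and $\Delta$ is the distance from its cutoff to the local false discovery rate at zero. The loss is therefore polylogarithmic when the average distribution of the means is fixed. For rules that approximately obey the marginal constraint, as ours does, the dependence on $k$ and $\Delta$ is optimal up to logarithmic factors.

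KEY WORDS: Adaptive procedure; Compound decision rule; False discovery rate; Local false discovery rate; Regret; Symmetric oracle.

## 1. INTRODUCTION

When many hypotheses are tested together, the whole collection of z values shows where the signals tend to lie, and an efficient procedure should use this information. Sun and Cai (2007) made this precise for independent and identically distributed (iid) draws from a two-group mixture. They showed that thresholding the local false discovery rate (Lfdr) of Efron, Tibshirani, Storey, and Tusher (2001) minimizes the marginal false nondiscovery rate (mFNR) at a given marginal false discovery rate (mFDR). Their main result (their Theorems 4 and 5) is that, for a fixed mixture and given consistent estimates of its components, a plug-in rule matches both error rates of this oracle up to $o(1)$.

Later work has refined the result in several ways. Heller and Rosset (2021) and Nie and Wu (2023) found the optimal rules when the false discovery rate (FDR) itself is constrained. Masking and related devices allow a ranking to be learned with finite-sample FDR control (Lei and Fithian 2018; Li, Yang, Lei, Ho, and Fithian 2021; Tian, Liang, and Li 2021; Leung and Sun 2022). For p values with a monotone density, Soloff, Xiang, and Fithian (2024) obtained a weighted classification regret of order $m^{-2/3}$ per hypothesis.

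The compound decision problem of Robbins (1951) asks for more than optimality in an iid model. There the means are arbitrary constants, and the Lfdr rule need not be optimal, because a rule that knows the unordered list of means can use all the observations to judge each hypothesis. The natural benchmark is then the best *symmetric* rule. It bounds the power of every procedure that ignores the labeling of the hypotheses and meets the error constraint.

In this article we show that one procedure attains this benchmark, and we determine the cost up to logarithmic factors. We assume independent z values with standard normal noise, an input level $q$ in a compact subset of $(0,1/2)$, and a null proportion $1-p$ bounded away from zero. No boundedness, moment, sparsity, or separation condition is placed on the means. The benchmark is taken at mFDR level $(1-p)q$. Let $k_{OR}$ be the expected number of rejections of the Lfdr oracle, let $\lambda_{OR}$ be its cutoff, and put

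$$\Psi=\min\{(1+k_{OR})^{1/2},\,1/\Delta\},\qquad \Delta=\mathrm{Lfdr}(0)-\lambda_{OR}. \tag{1}$$

Our results are as follows.

a. The best symmetric rule finds at most $C\Psi(\log m)^5$ more true discoveries in expectation than the Lfdr oracle (Theorem 1).

b. An adaptive procedure has FDR exactly $(1-p)q$ (Theorem 2). It loses at most $C\Psi(\log m)^{13}$ expected true discoveries to the best symmetric rule, and its excess mFNR is at most $C\Psi(\log m)^{13}/m$ (Theorem 3).

c. If violations of the mFDR constraint are counted in the loss, then no rule improves uniformly on $\Psi$ by more than a logarithmic factor, even in the iid model (Theorem 4).

For a fixed normal location mixture with known $p$, the $o(1)$ term of Sun and Cai thus becomes $(\log m)^{13}/m$, and the FDR is exact. The same bound holds for fixed means against the stronger benchmark. When $p$ is unknown, Corollaries 1 and 2 give first-order optimality at a prescribed level, either under sparsity or with a consistent estimate of $p$.

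Section 2 sets up the compound problem and states the key approximation. Section 3 compares the two oracles, and Section 4 develops the adaptive procedure. Section 5 gives the lower bound, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. THE COMPOUND TESTING PROBLEM

We observe

$$Z_i=\mu_i+\varepsilon_i,\qquad \mu_i\sim\nu_i,\quad \varepsilon_i\sim \mathrm N(0,1),\qquad i=1,\dots,m, \tag{2}$$

where $m\ge3$, all $2m$ variables are independent, and $\nu_1,\dots,\nu_m$ are arbitrary distributions on the real line. The $i$th hypothesis is null when $\mu_i=0$. Point masses $\nu_i$ give the setting of Robbins, and equal $\nu_i$ give the two-group model. Alternatives $\mathrm N(a_i,\sigma_i^2)$ with $\sigma_i\ge1$ are also covered.

Let $\nu=m^{-1}\sum_i\nu_i$ and $\pi_0=1-p=\nu(\{0\})$. Write $\phi$ and $\tilde\Phi$ for the standard normal density and upper tail, and $f$ for the average density of the $Z_i$. Define

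$$\ell(z)=\frac{f(z)}{\phi(z)}=\int e^{\mu z-\mu^2/2}\,\nu(d\mu),\qquad \mathrm{Lfdr}(z)=\frac{\pi_0}{\ell(z)} .$$

A decision rule $\boldsymbol\delta\in\{0,1\}^m$, possibly randomized, makes $R$ rejections, of which $V$ are false. Its FDR is $E\{V/(R\vee1)\}$, and $\mathrm{mFDR}\le\alpha$ means $EV\le\alpha ER$. Its expected number of true positives and its mFNR are

$$\mathrm{ETP}=E(R-V),\qquad \mathrm{mFNR}=\frac{mp-\mathrm{ETP}}{m-ER}.$$

A rule is *symmetric* if permuting the data permutes its decisions in the same way (in distribution, for a randomized rule). Let $\mathrm{ETP}^*(\alpha)$ be the supremum of the ETP, and $\mathrm{mFNR}^*(\alpha)$ the infimum of the mFNR, over symmetric rules with $\mathrm{mFDR}\le\alpha$. These rules may depend on $\nu_1,\dots,\nu_m$, and they need to meet the constraint only at the true configuration.

The error rates of a symmetric rule are unchanged if the pairs $(\mu_i,Z_i)$ are put in uniformly random order. In this *shuffled model*, let $P_i=\Pr(\mu_i=0\mid Z_1,\dots,Z_m)$. Then $E(P_i\mid Z_i)=\mathrm{Lfdr}(Z_i)$, and the value of the other observations is measured by

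$$v(z)=E[\{P_1-\mathrm{Lfdr}(z)\}^2\mid Z_1=z].$$

**Proposition 1.** There is a universal constant $C$ such that, for all $\nu_1,\dots,\nu_m$,

$$\sup_z\, m f(z)v(z)\le C(\log m)^{5/2},\qquad m\int f v\le C(\log m)^3 .$$

*Remark 1.* We need the pointwise bound. The power of a test is decided near its cutoffs, and an integrated bound would allow the entire discrepancy to be concentrated there.

## 3. ORACLE RULES FOR mFDR CONTROL

We write the level as $\alpha=\pi_0q$ and assume, for a fixed $\kappa>0$, that

$$\kappa\le q\le 1/2-\kappa,\qquad \kappa\le\pi_0<1. \tag{3}$$

### 3.1 The Simple Oracle

Define the *size* of a region $\Omega\subset\mathbb R$ and its expected count by

$$|\Omega|=\frac mq\int_\Omega\phi,\qquad r(\Omega)=m\int_\Omega f .$$

The rule that rejects when $Z_i\in\Omega$ has $\mathrm{mFDR}=\alpha|\Omega|/r(\Omega)$.

Because $\pi_0<1$, the function $\ell$ is strictly convex and unbounded. So for each $k\in(0,m]$ there is a unique $t(k)$ such that $\{\ell>t(k)\}$ has size $k$. The ratio $r(\{\ell>t(k)\})/k$ is continuous and strictly decreasing, tends to infinity as $k\to0$, and is below 1 at $k=m$. Let $k_{OR}$ be the point where it equals 1.

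The simple oracle $\boldsymbol\delta_{OR}$ rejects when $\mathrm{Lfdr}(Z_i)<\lambda_{OR}=\pi_0/t(k_{OR})$. It has $\mathrm{mFDR}=\alpha$ and $ER=k_{OR}$. Its acceptance region is an interval of null probability greater than $1/2$, so zero is an interior point. Hence $0<\Delta<1$ and $\Psi\ge1$ in (1).

### 3.2 The Symmetric Oracle

**Theorem 1** (Comparison of the oracles). Under (2) and (3), there is a constant $C$ depending only on $\kappa$ such that

$$0\le \mathrm{ETP}^*(\alpha)-\mathrm{ETP}(\boldsymbol\delta_{OR})\le C\Psi(\log m)^5,$$

$$0\le \mathrm{mFNR}(\boldsymbol\delta_{OR})-\mathrm{mFNR}^*(\alpha)\le C\Psi(\log m)^5/m .$$

*Example 1.* Let the means be constants equal to $0$, $-3$, and $3$ in proportions $.8$, $p_1$, and $.2-p_1$, and let $\alpha=.10$. This is a fixed-means version of the leading example of Sun and Cai (2007). The margin $\Delta$ depends only on $\nu$ and $q$, so $\Psi$ is bounded in $m$. Both oracles make a number of discoveries of order $m$, and their ETPs differ by $O\{(\log m)^5\}$.

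### 3.3 Connection to Earlier Work on Symmetric Oracles

Hannan and Robbins (1955) proved the asymptotic equivalence of simple and symmetric oracles for two specified distributions. Greenshtein and Ritov (2009), Han and Niles-Weed (2024), and Liang and Han (2025) bounded the gap for squared error loss under boundedness or tail conditions on the means.

For testing, Weinstein (2021) identified the symmetric oracle and asked when such oracles can be attained for losses that are not additive. Xiang, Soloff, and Fithian (2025) studied $P_i$ under the name compound lfdr and related it to the Lfdr in large samples. Nie and Wu (2023) obtained first-order limits with a fixed proportion of nonnulls. To our knowledge, no earlier result bounds the gap under an mFDR constraint uniformly over all normal means, or gives a polylogarithmic gap for this problem.

The first two steps of our proof of Proposition 1 borrow from this literature. Splitting the noise and bounding an oracle gap by an information quantity follow the spirit of Han, Niles-Weed, Shen, and Wu (2025) and Liang and Han (2025). Tang and Polyanskiy (2023) applied the method of types to permuted samples. The third step adds the passage to a pointwise bound.

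## 4. AN ADAPTIVE PROCEDURE FOR FDR CONTROL

### 4.1 The Procedure and Its Regret

By convexity of $\ell$, the simple oracle rejects in two tails, one of which may be empty. We start from two large tails and repeatedly trim the less promising one, judging each from the observations just outside it.

Put $b_x=\tilde\Phi^{-1}(qx/m)$ for $0\le x\le m$, with $b_0=\infty$, and let

$$\Omega(x_-,x_+)=(-\infty,-b_{x_-})\cup(b_{x_+},\infty),\qquad g_\pm(x)=q\,\ell(\pm b_x).$$

This region has size $x_-+x_+$ and expected count $\int_0^{x_-}g_-+\int_0^{x_+}g_+$.

Let $d=\lceil\log m\rceil$ and $h=\min(b_m,1/b_1)$. With $\mathcal P_a$ the Legendre polynomials, set $K(u)=\sum_{a=0}^{d-1}(2a+1)\mathcal P_a(1-2u)$ on $[0,1]$ and $K=0$ elsewhere. Define $\hat g_\pm(1)=\infty$ and

$$\hat g_\pm(j)=\frac{q}{mh}\sum_{i=1}^m\frac{K\{(b_j\mp Z_i)/h\}}{\phi(Z_i)},\qquad j=2,\dots,m. \tag{4}$$

Write $R(\Omega)$ for the number of z values in $\Omega$. The adaptive procedure $\hat{\boldsymbol\delta}$ is as follows.

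1. Start with $\Omega_{2m}=\Omega(m,m)$.
2. Given $\Omega_n=\Omega(j_-,j_+)$ with $n\ge2$, form $\Omega_{n-1}$ by lowering $j_-$ by one if $\hat g_-(j_-)\le\hat g_+(j_+)$, and lowering $j_+$ by one otherwise.
3. Let $\hat n=\max\{n\ge1:R(\Omega_n)\ge n\}$, and reject the hypotheses with $Z_i\in\Omega_{\hat n}$. If there is no such $n$, reject none.

The procedure is symmetric, and its only input is $q$.

*Remark 2.* Step 3 is the rule of Benjamini and Hochberg (1995) applied along a learned sequence of regions. Shrinking a region while hiding its contents comes from Storey, Taylor, and Siegmund (2004) and Lei and Fithian (2018). Tian et al. (2021) shrink two tails using mirror-image counts. We use the known null probability instead, which makes the FDR an equality. The proof of Theorem 3 relies on that equality.

**Theorem 2** (Exact validity). Under (2), for every $q\in(0,1/2)$, $\mathrm{FDR}(\hat{\boldsymbol\delta})=\pi_0q$.

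**Theorem 3** (Attainment of the symmetric oracle). Under (2) and (3), with $\alpha=\pi_0q$, there is a constant $C$ depending only on $\kappa$ such that

$$\mathrm{ETP}(\hat{\boldsymbol\delta})\ge \mathrm{ETP}^*(\alpha)-C\Psi(\log m)^{13},$$

$$\mathrm{mFNR}(\hat{\boldsymbol\delta})\le \mathrm{mFNR}^*(\alpha)+C\Psi(\log m)^{13}/m .$$

Moreover, $\hat{\boldsymbol\delta}$ satisfies $|EV-\alpha ER|\le C(\log m)^{13}$.

### 4.2 Testing at a Prescribed Level

If $p$ is known, then a prescribed level $\alpha<\pi_0/2$ is obtained by taking $q=\alpha/\pi_0$. In general $p$ cannot be estimated uniformly well, because very small means cannot be told from zero. The next two results treat unknown $p$ along sequences of configurations in (2), as $m\to\infty$.

**Corollary 1** (Sparse signals). Fix $\alpha\in(0,1/2)$ and take $q=\alpha$, so that $\mathrm{FDR}\le\alpha$ for every $m$. If $p\log m\to0$ and $\mathrm{ETP}^*(\alpha)/(\log m)^{26}\to\infty$, then $\mathrm{ETP}(\hat{\boldsymbol\delta})\ge\{1-o(1)\}\mathrm{ETP}^*(\alpha)$.

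**Corollary 2** (Estimated proportion). Fix $\alpha$. Suppose that $q=\alpha/\pi_0$ satisfies (3), that $k_{OR}\ge\kappa m$, and that $\hat p-p\to0$ in probability. Run the procedure with the multiple $\hat q$ of $1/m$ in $[\kappa/2,(1-\kappa)/2]$ that is nearest to $\alpha/(1-\hat p)$. Then $\mathrm{FDR}\to\alpha$, $\mathrm{mFDR}\to\alpha$, and $\mathrm{mFNR}-\mathrm{mFNR}^*(\alpha)\to0$.

## 5. A LOWER BOUND

The factor $\Psi$ is large when the Lfdr is nearly flat between zero and the cutoff. This happens when strong signals earn a budget of false discoveries that the oracle then spends on very weak signals. Learning how to divide that budget between the tails has an unavoidable cost.

**Theorem 4.** Fix $q\in(0,1/2)$. There are positive constants $c$, $C$, and $m_0$, depending only on $q$, with the following property. Let $m\ge m_0$, $0<n\le m/8$, and $n^{-1/2}\le\tau\le c$. Then there are two iid configurations in (2), with a common $\pi_0\ge1/2$, such that $n/2\le k_{OR}\le4n$ and $c\tau\le\Delta\le C\tau$. Under at least one of them, any given rule $\boldsymbol\delta$ satisfies

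$$\mathrm{ETP}(\boldsymbol\delta_{OR})-\mathrm{ETP}(\boldsymbol\delta)+(EV-\alpha ER)_+\ \ge\ \frac{c\,\Psi}{\{\log(m/n)\}^{1/2}},$$

where $\alpha=\pi_0q$, and $V$ and $R$ refer to $\boldsymbol\delta$.

For $\hat{\boldsymbol\delta}$, Theorem 3 bounds the left side by $C\Psi(\log m)^{13}$. So both terms in (1) have the correct order up to logarithmic factors, in sparse and in dense problems. The square root term corresponds to $\tau=n^{-1/2}$.

## 6. DISCUSSION

For independent normal means, exact FDR control is compatible with near-optimal regret against all symmetric rules under the mFDR constraint. The result has three limitations.

First, we use a known normal null and normal location mixtures as alternatives. Sun and Cai (2007) allow other densities, provided that they are estimated consistently.

Second, our benchmark constrains the mFDR, as theirs does. An oracle constrained only in FDR can gain by randomizing between very few and very many rejections (Nie and Wu 2023), and we do not compete with it.

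Third, the powers of $\log m$ have not been optimized. The kernel in (4) was chosen for the proof, and we make no claim about its performance at moderate $m$. The proof of Theorem 2 applies to any other estimates that use only the observations outside the current region.

## APPENDIX: PROOFS

Write $L=\log m$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line, and $\asymp$ denotes equality up to such constants. The upper bounds are trivial for bounded $m$, so we take $m$ large when proving them.

### Proof of Proposition 1

Constants in this proof are universal. Let $M_0=(2L)^{1/2}$. Since $0\le P_1\le1$, we have $fv\le f\cdot\mathrm{Lfdr}\le\phi$. This settles $|z|>M_0$ and shows that the second bound follows from the first.

*Step 1: Discrete labels.* Let $\psi$ be the $\mathrm N(0,1/2)$ density, and let $u$ range over $L^{-1/2}\mathbb Z$. The product $\psi(u-\mu)\psi(z-u)$ equals $\phi(z-\mu)$ times the $\mathrm N\{(z+\mu)/2,1/4\}$ density at $u$. Poisson summation therefore gives, uniformly in $z$ and $\mu$,

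$$\frac{\sum_u\psi(u-\mu)\psi(z-u)}{\sum_u\psi(u-\mu)}=\phi(z-\mu)\{1+O(m^{-4})\}.$$

Consider the following model. If $\mu_i=0$, assign the label $J_i=\circ$. Otherwise draw $J_i=u$ with probability proportional to $\psi(u-\mu_i)$. Given the labels, draw the $Z_i$ independently from $\psi_{J_i}$, where $\psi_\circ=\phi$ and $\psi_u=\psi(\cdot-u)$. Then shuffle.

The joint law of the means and z values changes by a factor $1+O(m^{-3})$. So the functions $P_1$ and Lfdr change by $O(m^{-3})$, and it suffices to prove the bound in this model.

*Step 2: Total information.* Call a label *small* if it is $\circ$ or lies in $[-3M_0,3M_0]$. There are $K_0\le CL$ small labels. Set $W_i=*$ if $J_i$ is small and $W_i=J_i$ otherwise. Let $N_j$ count the occurrences of the small label $j$, and let $N=\sum_jN_j$. Each $N_j$ is a sum of independent Bernoulli variables, so $\operatorname{var}N_j\le EN_j$.

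Write $H$ for entropy and $I$ for mutual information. Given $\mathbf W$ and the counts, all arrangements of the small labels are equally likely. The lower bound on the size of a type class (Cover and Thomas 2006, thm. 11.1.3) gives

$$H(\mathbf J\mid\mathbf W)\ge E\log\frac{N!}{\prod_jN_j!}\ge E\sum_jN_j\log\frac N{N_j}-K_0\log(m+1).$$

Also $\sum_iH(J_i\mid W_i)=\sum_jEN_j\log(EN/EN_j)$. Now $E\{N\log(N/EN)\}\ge0$ and $E\{N_j\log(N_j/EN_j)\}\le \operatorname{var}N_j/EN_j\le1$. Hence

$$\sum_iH(J_i\mid W_i)-H(\mathbf J\mid\mathbf W)\le K_0\{1+\log(m+1)\}\le CL^2 .$$

Given $\mathbf J$, the $Z_i$ are independent and the law of $Z_i$ depends only on $J_i$. Therefore $I(\mathbf J;\mathbf Z\mid\mathbf W)\le\sum_iI(J_i;Z_i\mid W_i)$. Put $Y=(Z_i,W_i)_{i\ge2}$. By exchangeability and subadditivity of entropy,

$$m\,I(J_1;Y\mid Z_1,W_1)\le\sum_iH(J_i\mid Z_i,W_i)-H(\mathbf J\mid\mathbf Z,\mathbf W)\le CL^2. \tag{A.1}$$

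*Step 3: Localization.* Let $Q_j$ be the law of $Y$ given $J_1=j$, and define

$$\Gamma(z)=\min_Q\sum_{j\text{ small}}\Pr(J_1=j)\,\psi_j(z)\,\mathrm{KL}(Q_j\|Q).$$

Because $Z_1$ and $Y$ are independent given $J_1$,

$$\Gamma(z)=f(z)\Pr(W_1=*\mid Z_1=z)\,I(J_1;Y\mid Z_1=z,W_1=*).$$

Thus (A.1) says that $m\int\Gamma\le CL^2$. If $|z|\le M_0$ and $|z'-z|\le1/M_0$, then $\psi_j(z)\le C\psi_j(z')$ for every small $j$, and so $\Gamma(z)\le C\Gamma(z')$. Averaging over $z'$ gives $m\Gamma(z)\le CL^{5/2}$.

Let $P'=\Pr(J_1=\circ\mid\mathbf Z,\mathbf W)$ and $P''=\Pr(J_1=\circ\mid Z_1,W_1)$. Both vanish unless $W_1=*$. Pinsker's inequality gives

$$f(z)E\{(P'-P'')^2\mid Z_1=z\}\le\Gamma(z)/2.$$

Put $a=\Pr(W_1=*\mid Z_1=z)\ge\mathrm{Lfdr}(z)$. Given $Z_1=z$, the variable $P''$ has mean $\mathrm{Lfdr}(z)$ and variance $\mathrm{Lfdr}(z)^2(1-a)/a\le1-a$. For $|z|\le M_0$,

$$f(z)(1-a)\le\sup_{|u|>3M_0}\psi(z-u)\le m^{-8}.$$

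Finally, $P_1=E(P'\mid\mathbf Z)$, so Jensen's inequality gives $f(z)v(z)\le\Gamma(z)+2m^{-8}$. ∎

### Notation and Two Lemmas

Let $M=b_1\asymp L^{1/2}$. For $1\le x\le m$, we have $c\le b_x\le M$, and the bounds on Mills' ratio give

$$m\phi(b_x)\asymp xb_x,\qquad -\,db_x/dx=q/\{m\phi(b_x)\}\asymp1/(xb_x). \tag{A.2}$$

If $|z|\le M$ and $|\mu|>4M$, then $e^{\mu z-\mu^2/2}\le e^{-\mu^2/4}\le Cm^{-7}$. Since $\ell\ge\kappa$, it follows that $|\ell'|\le CM\ell$ on $[-M,M]$. By (A.2), $M\le b_x+C\log x$. Therefore

$$|(\log g_\pm)'(x)|\le \frac{CM}{xb_x}\le C\min(M/x,\ x^{-1/2}),\qquad 1\le x\le m. \tag{A.3}$$

Set

$$k=\max(k_{OR},8),\quad t=t(k),\quad s=qt,\quad \rho=1-s,\quad \lambda=\pi_0/t,\quad \Delta_1=t-\ell(0).$$

Write $\Omega^*=\{\ell>t\}=\Omega(x_-^*,x_+^*)$, so that $x_-^*+x_+^*=k$. Because $r(\Omega^*)\le k$,

$$G^*:=\max_\Omega\{r(\Omega)-s|\Omega|\}=r(\Omega^*)-sk\le\rho k, \tag{A.4}$$

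with equality if $k=k_{OR}$. In particular $s<1$, so $\pi_0<t<1/q$ and $\alpha<\lambda<1$. If $k=k_{OR}$, then $\Delta=\pi_0\Delta_1/\{t\ell(0)\}\asymp\Delta_1$.

We omit the subscript $\pm$ in statements that hold for each tail. The function $g-s$ is positive and decreasing on $(0,x^*)$ and nonpositive on $(x^*,m]$. Put $\Lambda(x)=\int_x^{x^*}(g-s)\ge0$ and $x^\circ=\max(x^*,1)$.

**Lemma A.1.** For $0\le z\le M$ and $1\le x\le m$,

$$|\ell(\pm z)-t|\ge\frac{\Delta_1|z-b_{x^\circ}|}{M},\qquad \Lambda(x)\ge \frac{c\Delta_1}{L}\big(\sqrt x-\sqrt{x^\circ}\big)^2,\qquad \rho\ge \frac cL .$$

*Proof.* Convexity gives $|\ell(\pm z)-t|\ge\Delta_1|1-z/b_{x^*}|$ for all $z\ge0$, also when $b_{x^*}=\infty$. Since $b_{x^\circ}=\min(b_{x^*},M)$, the first claim follows.

With (A.2), the first claim gives $|g(y)-s|\ge c(\Delta_1/L)|\log(y/x^\circ)|$ on $[1,m]$. Integrating, and using $x\log(x/a)-x+a\ge(\sqrt x-\sqrt a)^2$, gives the second claim.

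The larger tail has $x^*\ge k/2\ge4$, so $\rho k\ge G^*\ge\Lambda(1)\ge c\Delta_1k/L$. If $\rho<1/4$, then $t>3/2$. Since $\ell(0)\le1$, we then have $\Delta_1\ge1/2$. This proves the third claim. ∎

For a rule $\boldsymbol\delta$, define $G(\boldsymbol\delta)=ER-EV/\lambda$ and $U_\beta(\boldsymbol\delta)=\mathrm{ETP}-\beta ER$. In the shuffled model, put

$$w(z)=1-t/\ell(z),\qquad e_i=\{\mathrm{Lfdr}(Z_i)-P_i\}/\lambda,\qquad \delta_i^*=1\{Z_i\in\Omega^*\}.$$

Both $|w|$ and $|e_i|$ are at most $C$. The expected number of nulls outside $[-M,M]$ is at most $2q$, so

$$\sum_iE\,|e_i|1\{|Z_i|>M\}\le C. \tag{A.5}$$

**Lemma A.2.** (a) For every symmetric rule,

$$G(\boldsymbol\delta)-G^*=\sum_iE\{(\delta_i-\delta_i^*)e_i-|\delta_i-\delta_i^*|\,|w(Z_i)|\}.$$

For iid configurations, this holds for every rule, with $e_i=0$.

(b) Let $k=k_{OR}$ and $\beta\in\{0,\mathrm{mFNR}(\boldsymbol\delta_{OR})\}$. For every rule,

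$$U_\beta(\boldsymbol\delta)-U_\beta(\boldsymbol\delta_{OR})=\frac{1-\alpha-\beta}{\rho}\{G(\boldsymbol\delta)-G^*\}+\frac{1-\lambda-\beta}{\lambda\rho}(EV-\alpha ER),$$

and both coefficients lie in $[0,CL]$.

(c) Let $\beta=\mathrm{mFNR}(\boldsymbol\delta_{OR})$. If $EV\le\alpha m$, then $m-ER\ge\kappa m/2$ and

$$\mathrm{mFNR}(\boldsymbol\delta)-\beta=\{U_\beta(\boldsymbol\delta_{OR})-U_\beta(\boldsymbol\delta)\}/(m-ER).$$

*Proof.* For (a), note that $G(\boldsymbol\delta)=\sum_iE\,\delta_i(1-P_i/\lambda)=\sum_iE\,\delta_i\{w(Z_i)+e_i\}$. Also $G(\boldsymbol\delta^*)=G^*$ and $\delta_i^*=1\{w(Z_i)>0\}$.

For (b), compare the coefficients of $ER$ and $EV$, using $s\lambda=\alpha$. The oracle accepts only where $\mathrm{Lfdr}\ge\lambda$, so $\beta\le1-\lambda$. Together with Lemma A.1, this bounds the coefficients.

For (c), we have $m-ER\ge m\pi_0-EV$ and $U_\beta(\boldsymbol\delta_{OR})=mp-\beta m$. ∎

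By part (c), the ETP and mFNR bounds in Theorems 1 and 3 both follow from bounds on $U_\beta$ for the two values of $\beta$ in part (b).

### Proof of Theorem 1

The left inequalities hold because $\boldsymbol\delta_{OR}$ is symmetric. Let $\boldsymbol\delta$ be symmetric with $EV\le\alpha ER$, so that $G(\boldsymbol\delta)\ge\rho ER$. Since $E\delta_i^*e_i=0$, Lemma A.2(a), the Cauchy–Schwarz inequality, and Proposition 1 give

$$G(\boldsymbol\delta)-G^*\le\sum_iE\,\delta_ie_i\le CL^{3/2}(ER)^{1/2}.$$

With (A.4) and $\rho\ge c/L$, this implies $ER\le C(k+L^5)$. That proves the theorem when $k_{OR}<8$. Otherwise $k=k_{OR}$, and we obtain $G(\boldsymbol\delta)-G^*\le CL^4\sqrt k$.

Lemma A.2(a) also gives $G(\boldsymbol\delta)-G^*\le\sum_iE(|e_i|-|w(Z_i)|)_+$. By (A.5), the values of $Z_i$ outside $[-M,M]$ contribute at most $C$ to this sum. So do the values within $1/m$ of the two points $\pm b_{x_\pm^\circ}$.

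For the remaining values, use $(|e|-|w|)_+\le e^2/(4|w|)$. Treating $\ell\le2t$ and $\ell>2t$ separately, Lemma A.1 gives $|w(\pm z)|\ge c\Delta_1|z-b_{x^\circ}|/M$. By the pointwise bound in Proposition 1, these values contribute at most

$$\frac{CL^{5/2}M}{\Delta_1}\int_{1/m}^M\frac{du}u\le \frac{CL^4}{\Delta_1}.$$

Thus $G(\boldsymbol\delta)-G^*\le CL^4\Psi$, and Lemma A.2(b) gives $U_\beta(\boldsymbol\delta)-U_\beta(\boldsymbol\delta_{OR})\le CL^5\Psi$. ∎

### Proof of Theorem 2

If $\hat n$ exists, then $\hat n\le m$ and $\hat n\le R(\Omega_{\hat n})\le R(\Omega_{\hat n+1})\le\hat n$. So $R=\hat n$.

Run the procedure with $Z_i$ replaced by $b_1+1$, a point that lies in every $\Omega_n$. This run stops at a region $\Omega^{(i)}$ of size $n^{(i)}\ge1$, and $\Omega^{(i)}$ is independent of $(\mu_i,Z_i)$.

The move from $\Omega_n$ to $\Omega_{n-1}$ uses only observations outside $\Omega_n$. So the two runs have the same count and make the same move as long as $Z_i$ is in the current region. It follows that hypothesis $i$ is rejected if and only if $Z_i\in\Omega^{(i)}$, and in that case $R=n^{(i)}$. Hence

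$$\mathrm{FDR}=\sum_i\Pr(\mu_i=0)\,E\left\{\frac{q\,n^{(i)}/m}{n^{(i)}}\right\}=\pi_0q. \qquad∎$$

### Proof of Theorem 3

We need two more lemmas. Write $V(\Omega)$ for the number of null z values in $\Omega$, and let $A=L^{7/2}$.

**Lemma A.3.** There is a permutation-invariant event $\mathcal E$ of probability at least $1-Cm^{-3}$ on which

$$|\hat g(j)-g(j)|\le C\big[\{Ag(j)/j\}^{1/2}+A/j\big],\qquad 2\le j\le m, \tag{A.6}$$

and, for all regions $\Omega=\Omega(j_-,j_+)$ with integer arguments,

$$|R(\Omega)-r(\Omega)|\le C\big[\{LR(\Omega)\}^{1/2}+L\big],\qquad \big|V(\Omega)-\alpha|\Omega|\big|\le C\{(L|\Omega|)^{1/2}+L\}. \tag{A.7}$$

*Proof.* Bernstein's inequality and a union bound give (A.7), at first with $r(\Omega)$ under the first square root. That version implies $r(\Omega)\le C\{R(\Omega)+L\}$, and hence the stated one.

By orthogonality of the Legendre polynomials, $\int K^2=d^2$, and $\int KQ=Q(0)$ for every polynomial $Q$ of degree below $d$. Also $|K|\le d^2$. For the right tail, $E\hat g(j)=q\int_0^1K(u)\ell(b_j-hu)\,du$; the left tail is analogous.

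If $|\mu|\le4M$, then $e^{-\mu hu}$ is within $e^44^d/d!$ of its Taylor polynomial of degree $d-1$ on $[0,1]$. Means with $|\mu|>4M$ contribute at most $Cm^{-7}$ to $\ell$ on $[-M,M]$. Since $d\,4^d/d!\le C/m$, the bias is at most $Cg(j)/m$. This is at most $C/j$, by (A.2) and $f\le1$.

On the window of the kernel, $\phi\ge\phi(b_j)$ and $\ell\le C\ell(b_j)$. Also $mh\phi(b_j)\ge cj/M$. So each summand of $\hat g(j)$ is at most $CL^{5/2}/j$ in absolute value, and $\operatorname{var}\hat g(j)\le CL^{5/2}g(j)/j$. Bernstein's inequality and a union bound give (A.6). ∎

The next lemma says that the learned regions are approximate level sets of $\ell$.

**Lemma A.4.** Suppose that $k_{OR}\ge L^{13}$, and let $\eta(y)=CL^4/\sqrt y$ with $C$ large enough. On $\mathcal E$, for each integer $n\in[k/2,m]$, there is a number $\hat s$ such that both tails of $\Omega_n=\Omega(x_-,x_+)$ satisfy

$$g(y)\ge\hat s-\eta(y)\quad(0<y\le x),\qquad g(y)\le\hat s+\eta(y)\quad(x\le y\le m).$$

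*Proof.* First,

$$g(y)\le4\qquad\text{for } k/4\le y\le m. \tag{A.8}$$

Indeed, $g(y)\le s$ if $y\ge x^*$, and $yg(y)\le r(\Omega^*)=k$ otherwise.

Because $2\le n\le m$, we have $1\le x_\pm\le m-1$, so both tails have been trimmed. Let $\hat s$ be the largest value of $\min\{\hat g_-(j_-),\hat g_+(j_+)\}$ over the moves leading to $\Omega_n$. Let $(j_-,j_+)$ be a state where this value is attained. Then $j_\pm\ge x_\pm$ and $\hat g_\pm(j_\pm)\ge\hat s$. One of $j_\pm$ is at least $k/4$, so (A.6) and (A.8) give $\hat s\le5$.

Every integer $j\in(x,m]$ has $\hat g(j)\le\hat s$. By (A.6), first $g(j)\le10+CA/j$, and then $g(j)\le\hat s+CA/\sqrt j$. By (A.3), $g(y)\le g(j)(1+C/\sqrt j)$ on $[j-1,j]$. This proves the second inequality. Taking $j=m$ in both tails and using convexity, we also get $q\ell(0)\le\hat s+CA/\sqrt m$.

The first inequality is trivial for $y\le1$, where $\eta\ge5$. Let $1<y\le x$, and let $j\ge x$ be the coordinate of $(j_-,j_+)$ in this tail. From $\hat g(j)\ge\hat s$, $\hat s\le5$, and (A.6), we get $g(j)\ge\hat s-CA/\sqrt j$. Put $\zeta=b_y/b_j\in[1,CM]$. Convexity of $\ell$ gives

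$$g(y)\ge\zeta g(j)-(\zeta-1)q\ell(0)\ge\hat s-CMA/\sqrt j\ge\hat s-\eta(y). \qquad∎$$

*Proof of Theorem 3.* By Theorem 2, $EV\le m\cdot\mathrm{FDR}=\alpha m$, so Lemma A.2(c) applies. In view of Theorem 1, it suffices to bound $U_\beta(\boldsymbol\delta_{OR})-U_\beta(\hat{\boldsymbol\delta})$ and $|EV-\alpha ER|$.

*Step 1: The number of rejections.* If $R>0$, then the final region has size $R$. On $\mathcal E$, (A.4) and (A.7) give $\rho(R-k)\le C\{(LR)^{1/2}+L\}$. Hence

$$R\le k+CL^{3/2}\sqrt k+CL^3. \tag{A.9}$$

Let $C_0$ be a large constant, chosen below. If $k_{OR}<C_0L^{13}$, then $ER\le CL^{13}$, and all claims follow. From now on, $k=k_{OR}\ge C_0L^{13}$.

Let $n=\lfloor k-BL^5\sqrt k\rfloor$ for a constant $B$. Form a region $\Omega$ of size $n$ by trimming the larger tail of $\Omega^*$. If $C_0$ is large enough given $B$, then $n\ge3k/4$, and (A.3) shows that on the removed part

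$$g\le s\exp\{CM(k-n)/k\}\le s+\rho/2.$$

Thus $r(\Omega)\ge n+\rho(k-n)/2\ge n+cBL^4\sqrt k$. The regions $\Omega$ and $\Omega_n$ have equal size, so on $\mathcal E$ Lemma A.4 gives

$$r(\Omega)-r(\Omega_n)\le2\int_0^k\eta\le CL^4\sqrt k.$$

These constants do not depend on $B$. Choose $B$ so that $r(\Omega_n)\ge n+L^4\sqrt k$. Then (A.7) forces $R(\Omega_n)\ge n$, and so $\hat n\ge n$. Together with (A.9), this gives

$$|R-k|\le CL^5\sqrt k\quad\text{and}\quad k/2\le R\le2k\qquad\text{on }\mathcal E. \tag{A.10}$$

*Step 2: The final region.* Work on $\mathcal E$. Write $\Omega_{\hat n}=\Omega(\hat x_-,\hat x_+)$, take $\hat s$ from Lemma A.4 with $n=\hat n$, and put

$$D=\sum_\pm\Lambda_\pm(\hat x_\pm),\qquad X=\sum_\pm\Big|\sqrt{\hat x_\pm}-\sqrt{x_\pm^*}\Big|.$$

Writing $g-s=(g-\hat s)+(\hat s-s)$ in the definition of $\Lambda$ gives

$$D\le CL^4X+|\hat s-s|\,|R-k|. \tag{A.11}$$

To bound $|\hat s-s|$, take a tail with $\hat x\ge k/4$. Lemma A.4 gives $|g(\hat x)-\hat s|\le CL^4/\sqrt k$. Let $a=|g(\hat x)-s|\le4$. By (A.3) and (A.8), $|g-s|\ge a/2$ at all points of $[1,m]$ within $cak/M$ of $\hat x$. If $a>0$, then $x^*$ is farther than this from $\hat x$, so $D\ge ca^2k/M$. Consequently

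$$|\hat s-s|\le C(L^4+L^{1/4}\sqrt D)/\sqrt k.$$

By (A.10), the last term of (A.11) is at most $C(L^9+L^{21/4}\sqrt D)\le D/2+CL^{11}$. So $D\le C(L^4X+L^{11})$.

Lemma A.1 gives $X^2\le CLD/\Delta_1+C$. Combining the last two inequalities yields $X\le CL^6/\Delta_1$. Also $X\le C\sqrt k$ by (A.10). Therefore, on $\mathcal E$,

$$X\le X_0:=CL^6\Psi,\qquad D\le D_0:=CL^{11}\Psi .$$

*Step 3: The expected gain.* In each tail, let

$$\mathcal I=\{x\in[0,m]:\Lambda(x)\le D_0,\ |\sqrt x-\sqrt{x^*}|\le X_0\}.$$

This is a nonrandom interval containing $x^*$, with $\int_{\mathcal I}|g-s|\le2D_0$ and $\int_{\mathcal I}x^{-1/2}dx\le4X_0$. Let $\mathcal B$ consist of the points $\pm b_x$ with $x\in\mathcal I_\pm$. On $\mathcal E$, we have $\hat\delta_i=\delta_i^*$ unless $Z_i\in\mathcal B$. Lemma A.2(a) then gives

$$G^*-G(\hat{\boldsymbol\delta})\le\sum_iE\big[\{|w(Z_i)|+|e_i|\}1\{Z_i\in\mathcal B\}\big]+Cm\Pr(\mathcal E^c).$$

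The terms in $w$ sum to $\sum_\pm\int_{\mathcal I_\pm}|g_\pm-s|\le4D_0$. By (A.5), Proposition 1, and (A.2), the terms in $e_i$ sum to at most

$$C+CL^{5/4}\int_{\mathcal B\cap[-M,M]}\sqrt{mf(z)}\,dz\le C+CL^{5/4}\sum_\pm\int_{\mathcal I_\pm\cap[1,m]}\sqrt{g_\pm(x)/x}\,dx .$$

Since $\sqrt g\le1+|g-s|^{1/2}$, the Cauchy–Schwarz inequality bounds each integral on the right by $4X_0+(2LD_0)^{1/2}$. Hence $G^*-G(\hat{\boldsymbol\delta})\le CL^{11}\Psi$.

*Step 4: The error budget.* Because the FDR equals $\alpha$ exactly,

$$EV-\alpha ER=E\left[(R-k)\left(\frac V{R\vee1}-\alpha\right)\right].$$

On $\mathcal E$, (A.10) and (A.7) bound the absolute values of the two factors by $CL^5\sqrt k$ and $C(L/k)^{1/2}$. Off $\mathcal E$, their product is at most $m$ in absolute value. So $|EV-\alpha ER|\le CL^{11/2}$.

Lemma A.2(b) now gives $U_\beta(\boldsymbol\delta_{OR})-U_\beta(\hat{\boldsymbol\delta})\le CL^{12}\Psi$. ∎

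### Proofs of Corollaries 1 and 2

Write $k_{OR}(q)$ to show the input level. This function is nondecreasing. Let $q\le q'<1/2$, take any $k\in[k_{OR}(q),m]$, and define $t$ and $\rho$ from $(q,k)$. Inequality (A.4) still holds. Applying it to the oracle region for $q'$ gives

$$k_{OR}(q')\{\rho-t(q'-q)\}\le\rho k. \tag{A.12}$$

For Corollary 1, take $q=\alpha$, $q'=\alpha/\pi_0$, and $k=\max\{k_{OR}(q),8\}$. Theorem 1 at $q'$ shows that $k_{OR}(q')/L^{26}\to\infty$ and $\mathrm{ETP}^*(\alpha)=\{1-\alpha+o(1)\}k_{OR}(q')$. Since $\rho\ge c/L$ and $q'-q=o(1/L)$, (A.12) gives $k_{OR}(q)/k_{OR}(q')\to1$. Theorem 3 at $q$ gives $\mathrm{ETP}(\hat{\boldsymbol\delta})\ge\{1-\alpha-o(1)\}k_{OR}(q)$, which proves the claim.

For Corollary 2, fix $\epsilon\in(0,1)$ and take $k=\max\{k_{OR}(q),\epsilon m\}$. The larger tail of $\Omega^*$ then has an endpoint of absolute value $b\le C_\epsilon$. By convexity,

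$$\rho k\ge G^*\ge m\Delta_1\int_b^\infty(z/b-1)\phi(z)\,dz .$$

Either $\rho\ge1/4$ or $\Delta_1\ge1/2$, so $\rho\ge c_\epsilon$. By (A.12), $k_{OR}(q')-k_{OR}(q)\le m\{\epsilon+C_\epsilon(q'-q)\}$ whenever $q'-q$ is small. Thus the functions $k_{OR}(\cdot)/m$ are equicontinuous on $[\kappa/2,(1-\kappa)/2]$.

The events $\mathcal E$ for all possible values of $\hat q$ hold together with probability $1-O(m^{-2})$. So (A.7), (A.9), and (A.10) give $R=k_{OR}+o_P(m)$ and $V=\alpha k_{OR}+o_P(m)$. Bounded convergence and Theorem 1 complete the proof. ∎

### Proof of Theorem 4

Constants here depend only on $q$. Let $b=b_n$. Then $1<b\le C\{\log(m/n)\}^{1/2}$ and $me^{-b^2/2}\asymp nb$. For a small constant $c_1$, put

$$\omega=\tau e^{-3b^2/8},\qquad \gamma=c_1/(\tau\sqrt{nb})\le c_1 .$$

Let $\nu^\pm$ place mass $n/(2m)$ at each of $m$ and $-m$, mass $\omega(1\pm\gamma)$ at $b/2$, and mass $\omega(1\mp\gamma)$ at $-b/2$. The remaining mass $\pi_0\ge1/2$ is at zero. Then

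$$\ell^\pm(z)=\pi_0+2\tau e^{-b^2/2}\{\cosh(bz/2)\pm\gamma\sinh(bz/2)\}+(n/m)e^{-m^2/2}\cosh(mz).$$

On $|z|\le m/4$, the last term and its derivative are smaller than every negative power of $m$. The two configurations are mirror images, so they share $k_{OR}$, $t$, and $\Delta$.

*The value of $k_{OR}$.* The region $\Omega(n/4,n/4)$ has expected count at least $n/2$, from the means $\pm m$ alone. So $k_{OR}\ge n/2$, which exceeds 8 because $n\ge\tau^{-2}$.

The means $\pm b/2$ have expected count at most $4m\omega\tilde\Phi(b/2)\le C\tau n$ outside $[-b,b]$. Inside $[-b,b]$, they contribute at most $4\tau$ to $\ell^\pm$. Counting the true discoveries of the oracle gives

$$(1-\alpha)k_{OR}\le n+C\tau n+4\tau qk_{OR}.$$

Hence $k_{OR}\le4n$ for small $\tau$.

*Where the oracles disagree.* The larger tail of the oracle region has size between $n/4$ and $4n$. By (A.2), the absolute value $z_1$ of its endpoint satisfies $|z_1-b|\le C/b$. Also $z_1\ge b_{m/2}>2/3$. Let $\ell^0=(\ell^++\ell^-)/2$. For $|z-z_1|\le1/(2b)$,

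$$\ell^0(z)-\ell^0(0)\asymp\tau,\qquad \ell^0(z)-\pi_0\asymp\tau,\qquad (\ell^0)'(z)\asymp\tau b,\qquad \ell^+(z)-\ell^-(z)\asymp\gamma\tau .$$

One of $\ell^\pm(z_1)$ equals $t$. So for small $c_1$, there is a point $z_0$ within $C\gamma/b$ of $z_1$ with $\ell^0(z_0)=t$. It follows that $\Delta\asymp\tau$ and $t-\pi_0\le C\tau$.

On the interval $\mathcal J=\{|z-z_0|\le c\gamma/b\}$, we have $\ell^+-t\ge c\gamma\tau$ and $t-\ell^-\ge c\gamma\tau$. Moreover $m\int_{\mathcal J}\phi\ge c\gamma n$.

*The two configurations are hard to distinguish.* Since $\ell^-\ge1/2$,

$$\chi^2(f^+,f^-)\le2\int(\ell^+-\ell^-)^2\phi\le C\gamma^2\tau^2e^{-b^2/2}\le Cc_1^2/m .$$

For small $c_1$, the two laws of $m-1$ observations are therefore within total variation $1/2$. Given $Z_i=z\in\mathcal J$, the two oracles make opposite decisions. So the two conditional probabilities that $\delta_i$ disagrees with the oracle sum to at least $1/2$. By Lemma A.2(a), the two values of $G^*-G(\boldsymbol\delta)$ sum to at least $c\gamma^2\tau n\ge c/(\tau b)$.

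Finally, apply Lemma A.2(b) with $\beta=0$. For small $\tau$, we have $\rho\ge1/4$. The first coefficient is at least $1/2$, and the second equals $(t-\pi_0)/(\pi_0\rho)\le1$. Hence the left side in Theorem 4 is at least $\{G^*-G(\boldsymbol\delta)\}/2$. Under one of the two configurations this is at least $c/(\tau b)$, and $\Psi\le1/\Delta\le C/\tau$. ∎
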